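# Long-Range Value and Feasible Set of Aerial Defense with Line-of-Sight-Normal Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender that accelerates only normal to its line of sight, as in true proportional navigation, must protect an evader from a faster pursuer whose strategy is unknown. We study this game at long range, in nonlinear planar or spatial kinematics with fixed acceleration limits. We assume full state information, point interception, and a defender acceleration limit above the pursuer's.

If the evader-to-pursuer speed ratio is at most $1/\sqrt2$, an explicit function $V$ of the initial state gives the pursuer's miss distance under optimal play to leading order, apart from one critical value of the defender's radial speed. A constant-bearing defender and a straight-flying evader attain it. The constant $1/\sqrt2$ is sharp: for every larger ratio below one, the team beats the formula from some states. When interception is required, we find the long-range feasible set, up to its boundary, and the largest guaranteed time margin, to leading order, for every ratio below one. In a class of escort geometries the error is bounded explicitly and does not grow with range.

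## I. Introduction

A valuable aerial vehicle that cannot outrun an attacker may depend on an interceptor for its survival. Before committing the interceptor, the team needs to know whether the engagement can be won, how far away the attacker can be kept, and whether a more elaborate guidance law would do better. These questions require both a guarantee for the team and a matching strategy for the attacker.

The kinematics of three-body defense goes back to Boyell [2]. For linearized engagements, cooperative laws against a known pursuer law were obtained in [3], and conditions for the pursuer to bypass the defender in [4]. Nonlinear designs include line-of-sight (LOS) guidance [5] and time-constrained guidance [6]. For true proportional navigation (TPN), which accelerates normal to the LOS, capturability has been studied in two-body engagements [7], [8].

Bajpai, Sinha, and Kumar [1] equip the defender with LOS-normal acceleration and ask it to intercept an arbitrary pursuer with a time margin. Their problem refers to a feasible set of initial states, which they explore by simulation. They give a conservative bound on the margin and suggest that explicit bounds may be intractable in general.

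Complete nonlinear solutions are available under Isaacs' simple motion [9], in which constant-speed agents turn instantly. They cover equal and faster defenders [10], [11] and, recently, a surface target with capture radii [12]. They do not describe an LOS-normal defender, whose speed changes as it steers and which can gain speed from the pursuer's maneuvers.

This paper determines the feasible set and the best margin for the model of [1] at long range. Let $y$ be the position of the evader relative to the pursuer. Let $r$ and $e$ be the range and direction from the defender to the pursuer, and let $\rho$ be the defender's velocity component along $e$. The central quantity is

$$V=\max\{\,m\cdot y-\kappa r:\ |m|=1,\ \kappa\ge0,\ v_P|m+\kappa e|\le v_E+\rho\kappa\,\}.$$

Suppose that $v_E<v_P$ and that the defender's acceleration limit exceeds the pursuer's. To leading order in the range, we prove the following.

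- For $v_E/v_P\le1/\sqrt2$ and $\rho\ne-v_E$, the value of the miss-distance game is $\max(V,0)$ (Theorem 3).
- Up to boundary cases, interception at a positive fraction of the initial range can be guaranteed exactly when $\rho>v_P$ and $V>0$. The best margin is then $V/(v_P-v_E)$ (Corollary 1).
- The first statement fails for every $v_E/v_P\in(1/\sqrt2,1)$ (Theorem 4).

Several ingredients are classical. Constant-bearing interception is parallel navigation [13], and with the LOS frozen, $V$ is what Hopf's formula [14] suggests. The quadratic that determines $\kappa$ also occurs as a terminal costate condition in [10]. Our pursuer uses sample-and-hold strategies in the manner of [15], and the danger of an opponent exploiting a dispersal surface is shown in [16]. The new difficulty is that the defender may rotate the LOS while the evader keeps two escape directions open. Lemma 6 gives conditions under which the pursuer can answer both threats at once.

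## II. Problem Formulation

A pursuer P, an evader E, and a defender D move in $\mathbb R^2$ or $\mathbb R^3$. Speeds are measured in units of $v_P$, and $\nu=v_E/v_P\in(0,1)$. The equations of motion are

$$\dot x_P=p,\quad \dot p=a_P,\qquad \dot x_E=\nu q,\quad \nu\dot q=a_E,\qquad \dot x_D=v_D,\quad \dot v_D=a_D,$$

with $|p|=|q|=1$. Define

$$y=x_E-x_P,\quad d=|y|,\quad \hat y=y/d,\quad x_P-x_D=re,\quad |e|=1,\quad \omega=\dot e,\quad \rho=v_D\cdot e.$$

The defender obeys $a_D\cdot e=0$. In the plane, this is the model of [1].

We call $X=(y,r,e)$ the configuration. The subscript $\perp$ denotes the component normal to $e$, and the subscript $0$ denotes an initial value. Accelerations are measurable and locally bounded. Their limits, when imposed, are $\bar a_P,\bar a_E,\bar a_D$, and the corresponding turn radii are $R_P=1/\bar a_P$ and $R_E=\nu^2/\bar a_E$.

**Definition 1.** The interception time $t_f\le\infty$ is the first time at which $r$ reaches zero. The pursuer's *miss distance* is $J=\inf_{t<t_f}d(t)$. If $t_f<\infty$, the *time margin* is $\tau=d(t_f)/(1-\nu)$, the time-to-go of a tail chase from the remaining separation.

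Strategies may use the state observed up to the present. A strategy *guarantees* a property if the property holds along every motion in which its owner follows it.

**Problem.** Find the largest miss distance that the team can guarantee. Find the initial states from which it can also guarantee interception, and the largest margin that it can guarantee from them.

**Lemma 1.** *Before interception,*

$$\dot y=\nu q-p,\qquad \dot r=p\cdot e-\rho,\qquad \dot\rho=p\cdot\omega-r|\omega|^2. \tag{1}$$

*Where $h=r^2\omega$ is nonzero, $\frac{d}{dt}|h|=r(a_P-a_D)\cdot\omega/|\omega|$. For every constant vector $u$,*

$$\frac{d}{dt}(\rho-u\cdot e)\le\frac{|p-u|^2}{4r}. \tag{2}$$

*Proof.* We have $v_D=p-\dot re-r\omega$, and $a_D\cdot e=0$ gives $\dot\rho=v_D\cdot\omega$. This proves (1). The normal component of the second derivative of $re$ is $\dot h_\perp/r$, which gives the formula for $|h|$. The left side of (2) is $(p-u)\cdot\omega-r|\omega|^2$, and maximizing over $\omega$ gives the bound. ∎

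A *dash along* a unit vector $u$ is a turn of radius $R_P$ through the angle $\varphi\le\pi$ from $p_0$ to $u$, followed by straight flight. Put $b_1=R_P\varphi^2/2$ and $b_2=R_P\varphi^3/6$.

**Lemma 2.** *Suppose that $R_P\varphi(2+|\rho_0|)\le r_0/2$, and let $\sigma=\rho_0-u\cdot e_0+b_2/r_0$. Whatever the defender does, a dash along $u$ satisfies, until interception,*

$$|x_P(t)-x_P(0)-tu|\le b_1,\qquad \rho-u\cdot e\le\sigma,\qquad r(t)\ge r_0-b_1-\sigma t.$$

*Proof.* The turn lasts $R_P\varphi\le r_0/4$. During the turn, as long as $r\ge r_0/2$, inequality (2) with the zero vector gives $\rho\le\rho_0+1/8$. Hence $\dot r>-(2+|\rho_0|)$, and $r>r_0/2$ throughout the turn.

Moreover, $\int|p-u|\,dt\le b_1$ and $\int|p-u|^2dt\le2b_2$. The first claim follows, and (2) gives the second. The third follows from $\dot r=(p-u)\cdot e-(\rho-u\cdot e)$. ∎

The pursuer can also *chase*, by dashing along the current $\hat y$ at short regular intervals. Here $\dot d\le\nu-p\cdot\hat y$, and $\hat y$ rotates at rate at most $2/d$. Hence, given $\ell,\varepsilon>0$, a chase with sufficiently small period and $R_P$ has two properties, unless interception intervenes. It brings $d$ down to $\ell$ within time $2d_0/(1-\nu)$, and it keeps $d\le\max(d_0,\ell)+\varepsilon$.

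**Lemma 3** ([17]). *Let $G$ be the minimum of functions $f_u$ over a compact parameter set, with $f_u$ and $\nabla f_u$ jointly continuous. Then $G$ is locally Lipschitz. Its generalized gradient $\partial G(X)$ is the convex hull of the gradients $\nabla f_u(X)$ at the minimizers, and $\partial G$ is upper semicontinuous.*

The gradient of a mollification is an average of nearby gradients. Thus, if $f_j$ are mollifications of $G$ with radii tending to zero and $X_j\to X$, every limit point of $\nabla f_j(X_j)$ lies in $\partial G(X)$.

## III. Design of the Cooperative Guidance Law

### A. The Team's Guarantee

Call $(m,\kappa)$ *admissible* at $(e,\rho)$ if $|m|=1$, $\kappa\ge0$, and $|m+\kappa e|\le\nu+\rho\kappa$. Define

$$V(X,\rho)=\max\{m\cdot y-\kappa r:\ (m,\kappa)\text{ admissible}\},\qquad V^+=\max(V,0), \tag{3}$$

with $V=-\infty$ if no pair is admissible.

Every admissible pair has $\kappa>0$, so $V<d$. Since $|m+\kappa e|\ge\nu(1-\kappa)$, admissible pairs exist only if $\rho\ge-\nu$. In that case $(-e,1)$ is admissible. For $\rho>1$, the least admissible $\kappa$ for a given $m$ is

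$$\kappa(m)=\frac{m\cdot e-\nu\rho+\sqrt{(m\cdot e-\nu\rho)^2+(\rho^2-1)(1-\nu^2)}}{\rho^2-1},$$

so (3) reduces to a maximization over one angle in the plane of $y$ and $e$.

**Theorem 1.** *Let $W=r_0|\omega_0|$ and $\Lambda=\bar a_D-\bar a_P\ge0$. If $W=0$, set $\Delta=0$. Otherwise assume $\Lambda>0$, set*

$$\Delta=\frac{8(1+W)W^2}{r_0\Lambda},\qquad\text{and assume}\qquad \frac{2W}{\Lambda}(1+|\rho_0|+\Delta)<\frac{r_0}{2}.$$

*Suppose that $(m,\kappa)$ attains $V(X_0,\rho_0-\Delta)$. Let the evader turn with radius $R_E$ through the angle $\varphi_E$ to the heading $m$ and then fly straight. Let the defender use*

$$a_D=\bar a_D\,\omega/|\omega|, \tag{4}$$

*understood in Filippov's sense at $\omega=0$. Against every pursuer with $|a_P|\le\bar a_P$,*

$$J\ge V(X_0,\rho_0-\Delta)-R_E(\varphi_E-\sin\varphi_E).$$

*If $\rho_0-\Delta>1$, then also $t_f\le r_0/(\rho_0-\Delta-1)$.*

*Proof.* By Lemma 1, $|h|$ decreases at rate at least $r\Lambda$ while it is positive, and it stays zero afterwards. Suppose $W>0$. As long as $r\ge r_0/2$,

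$$|h(t)|\le r_0\max(W-\Lambda t/2,\,0).$$

This gives $r|\omega|\le2W$ and $\int|\omega|\,dt\le4W^2/(r_0\Lambda)$. By (1),

$$|\rho-\rho_0|+|e-e_0|\le\int(2+r|\omega|)|\omega|\,dt\le\Delta. \tag{5}$$

Thus $|\dot r|\le1+|\rho_0|+\Delta$, and the hypothesis keeps $r>r_0/2$ until $h$ vanishes. From then on, $e$ and $\rho$ are constant. Hence (5) holds until interception, as it does trivially when $W=0$.

By (5), the pair $(m,\kappa)$ is admissible at all times. The function $g=m\cdot y-\kappa r$ therefore satisfies

$$\dot g=\nu\,m\cdot q+\kappa\rho-(m+\kappa e)\cdot p\ge-\nu(1-m\cdot q).$$

The right side integrates to $-R_E(\varphi_E-\sin\varphi_E)$. Since $d\ge g$, the bound on $J$ follows. The last claim follows from $\dot r\le1-(\rho_0-\Delta)$. ∎

*Remark 1.* Law (4) is the high-gain limit of saturated TPN and uses only the LOS rate. Once $\omega=0$, the plane through D normal to $e$ moves with constant speed $\rho$, and the pursuer cannot cross it without being intercepted.

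### B. A Barrier for the Pursuer

We now construct the critical value of $\rho$ below which the pursuer should be able to come within a distance $\ell$ of the evader.

Fix $\ell\ge0$, and let $\Omega_\ell$ be the set of configurations with $\nu d>\ell$ and $r>0$. For a unit vector $u$, the equation $|u-\mu y|^2=(\nu-\mu\ell)^2$ reads

$$(d^2-\ell^2)\mu^2-2A\mu+1-\nu^2=0,\qquad A=u\cdot y-\nu\ell. \tag{6}$$

It has positive roots exactly when $A\ge B:=\sqrt{(1-\nu^2)(d^2-\ell^2)}$. Since $(d-\nu\ell)^2-B^2=(\nu d-\ell)^2>0$, such vectors $u$ form a spherical cap with nonempty interior around $\hat y$. On this cap, define

$$\mu(u)=\frac{A-\sqrt{A^2-B^2}}{d^2-\ell^2},\qquad f_u(X)=u\cdot e+r\mu(u),\qquad G_\ell(X)=\min_u f_u(X).$$

A pursuer flying along $u$ for time $1/\mu$ meets the evader's reachable set in the sense of (6), and $\rho<f_u$ says that it is not intercepted first.

We drop the subscript $\ell$ when it is fixed, and put $k=\nu-\mu\ell$. The root $\mu$ is smallest at $u=\hat y$, and it is at most $B/(d^2-\ell^2)$. Since $\ell<\nu d$, it follows that

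$$\frac{1-\nu}{d}\le\mu<\frac1d,\qquad 0<k\le\nu,\qquad G\le\hat y\cdot e+\frac rd. \tag{7}$$

Hence $m=(u-\mu y)/k$ is a unit vector. We write gradients as $\xi=(\xi_y,\xi_r,\xi_e)$, with $\xi_e\perp e$.

**Lemma 4.** *Every minimizer $u$ is interior to the cap. It satisfies, for some $\alpha>0$ and $\beta\in\mathbb R$,*

$$r=\alpha(m\cdot y-\ell),\qquad e+\alpha m=\beta u,\qquad G=\beta-\nu\alpha,\qquad \nabla f_u=(-\alpha\mu m,\ \mu,\ u_\perp). \tag{8}$$

*The minimizer is unique except possibly when $y=de$. If it is not unique, the minimizers are $u=ce+sw$, where $c,s>0$ are fixed and $w$ ranges over the unit vectors normal to $e$. In that case $\alpha=k\beta$ and $\beta\mu d=1$.*

*Proof.* Let $C=u\cdot\hat y$, and let $\psi$ be the angle between $e$ and $y$. For fixed $C$, the minimum of $f_u$ is

$$C\cos\psi-\sqrt{1-C^2}\,\sin\psi+r\mu .$$

As a function of $C$, the root $\mu$ is decreasing and strictly convex, with slope $-\infty$ at the rim of the cap. So there is exactly one minimizing $C$, and it is not at the rim. It determines $u$ unless $\sin\psi=0$ and $C<1$. For $\psi=\pi$ the minimizer is $C=1$, which leaves only $y=de$.

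Direct substitution gives

$$k(m\cdot y-\ell)=A-\mu(d^2-\ell^2)=\sqrt{A^2-B^2}>0. \tag{9}$$

Define $\alpha>0$ by the first equation in (8). Differentiating $|u-\mu y|=\nu-\mu\ell$ gives

$$(m\cdot y-\ell)\,\mathrm d\mu=m\cdot(\mathrm du-\mu\,\mathrm dy).$$

This yields the gradient, and stationarity on the sphere yields $e+\alpha m=\beta u$. Take the inner product of this equation with $u$ and use $u\cdot m=\nu+\mu r/\alpha$. The result is $G=\beta-\nu\alpha$.

In the nonunique case, $m_\perp=u_\perp/k\ne0$, so $\alpha=k\beta$. Then $e=\beta(u-km)=\beta\mu y$. ∎

For nearby configurations, the minimizers remain in a fixed compact subset of the open cap. Lemma 3 therefore applies locally to $G$.

**Lemma 5.** *On $\Omega_\ell$, we have $V\ge\ell$ if and only if $\rho\ge\max(G,-\nu)$. If $r\ge d$, then $G\ge-\nu$.*

*Proof.* Suppose that an admissible pair $(m',\kappa)$ has $m'\cdot y-\kappa r\ge\ell$. Then $\rho\ge-\nu$. Choose $\mu'>0$ so that $u'=\nu m'+\mu'(y-\ell m')$ is a unit vector. The pair $(u',\mu')$ solves (6), and $m'\cdot u'\ge\nu+\mu'\kappa r$. Hence

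$$\kappa G\le\kappa(u'\cdot e+\mu'r)\le u'\cdot(m'+\kappa e)-\nu\le\kappa\rho .$$

Conversely, take a minimizer as in (8). If $\beta\ge0$, then $(m,1/\alpha)$ is admissible for every $\rho\ge G$, and its objective value is $\ell$. In this case also $G=|e+\alpha m|-\nu\alpha\ge-\nu$.

If $\beta<0$, then $1-\alpha\le|\beta|$. Moreover, $\mu\,u\cdot y\ge1-k>\mu\ell$. By (8),

$$r+e\cdot y+\ell=(1-\alpha)\ell-|\beta|\,u\cdot y\le|\beta|(\ell-u\cdot y)<0 .$$

This forces $r<d$, and the pair $(-e,1)$ gives $V>\ell$ whenever $\rho\ge-\nu$. ∎

For a smooth function $f(X)$ with gradient $\xi$, equation (1) gives

$$\frac{d}{dt}(f-\rho)=\xi_y\cdot(\nu q-p)+\xi_r(p\cdot e-\rho)+(\xi_e-p_\perp)\cdot\omega+r|\omega|^2\ \ge\ H(\xi,p)-\xi_r\rho, \tag{10}$$

where

$$H(\xi,p)=-\nu|\xi_y|-\xi_y\cdot p+\xi_r\,p\cdot e-\frac{|\xi_e-p_\perp|^2}{4r}.$$

Equality holds in (10) when $q=-\xi_y/|\xi_y|$ and $\omega=(p_\perp-\xi_e)/(2r)$.

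**Lemma 6.** *Let $X\in\Omega_\ell$, and assume that $\nu\le1/\sqrt2$ or $G(X)\ge1$. Every $\xi\in\partial G(X)$ has $\xi_r=\mu$ and admits a unit vector $p$ with*

$$H(\xi,p)\ge\mu G,\qquad p\cdot e\ge G-\mu r,\qquad p\cdot\hat y\ge\sqrt{1-k^2}. \tag{11}$$

*Proof.* A minimizer has $u\cdot e=G-\mu r$. Since $u=\mu y+km$ and $u\cdot y>0$, it also has $u\cdot\hat y\ge\sqrt{1-k^2}$. If the minimizer is unique, take $p=u$. Then (8) gives $H=\mu G$.

Otherwise $y=de$. By Lemmas 3 and 4,

$$\xi=(-\alpha\mu\bar m,\ \mu,\ \zeta),\qquad \bar u=ce+\zeta,\qquad \bar m=xe+\zeta/k .$$

Here $\zeta\perp e$, $|\zeta|\le s$, and $x$ is the common value of $m\cdot e$ at the minimizers. The last two inequalities in (11) hold whenever $p\cdot e\ge c$.

Put $S=s^2-|\zeta|^2$. Then $S=1-|\bar u|^2=k^2(1-|\bar m|^2)$. Using $e+\alpha\bar m=\beta\bar u$, $\alpha=k\beta$, and $\beta\mu d=1$, we obtain

$$d\,(H-\mu G)=\nu k(1-|\bar m|)-(1-\bar u\cdot p)-\frac{d}{4r}|p_\perp-\zeta|^2 .$$

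Since $2(1-\bar u\cdot p)=|p-\bar u|^2+S$, this becomes

$$2d\,(H-\mu G)=2k(\nu-k)(1-|\bar m|)+k^2(1-|\bar m|)^2-|p-\bar u|^2-\frac{d}{2r}|p_\perp-\zeta|^2. \tag{12}$$

The first term on the right is nonnegative. It remains to choose $p$ so that the second term dominates the last two.

*Case $\nu\le1/\sqrt2$.* Here $c\ge\sqrt{1-k^2}\ge k$. Take $p=\sqrt{c^2+S}\,e+\zeta$. The last term of (12) vanishes, and

$$|p-\bar u|\le\frac{S}{2c}\le\frac{S}{k(1+|\bar m|)}=k(1-|\bar m|).$$

*Case $G\ge1$.* We have

$$r/d=\beta(G-c)\ge\beta s^2/2,\qquad 1\le G=\beta(1-\nu k)\le\beta(1-k^2).$$

Hence $ds^2/(2r)\le1-k^2$. Take $p=\bar u/|\bar u|$, for which $|p_\perp|\le s$ and $p-\bar u=(1-|\bar u|)p$. The last two terms of (12) have total magnitude at most

$$(2-k^2)(1-|\bar u|)^2\le(1-|\bar u|)^2/k^2 .$$

Since $|\bar m|\le|\bar u|$,

$$k(1-|\bar m|)\ge\frac{S}{k(1+|\bar u|)}=\frac{1-|\bar u|}{k}.$$

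In both cases (12) is nonnegative and $p\cdot e\ge c$. ∎

### C. Optimality of the Guidance Law

In the next theorem, the team's accelerations are subject to no limits.

**Theorem 2.** *Fix an initial state and $\varepsilon>0$, and let $V=V(X_0,\rho_0)$. For all sufficiently small $R_P$, the following hold.*

*(a) If $\nu\le1/\sqrt2$, the pursuer can guarantee $J\le V^++\varepsilon$.*

*(b) For every $\nu<1$, it can guarantee that $J\le V^++\varepsilon$ or $t_f=\infty$. If $\rho_0<1$, it can guarantee $t_f=\infty$.*

*(c) For every $\nu<1$, if $V\ge\nu d_0$, there are a unit vector $u$ and a time $t_*>0$ with*

$$|y_0-t_*u|+\nu t_*\le V,\qquad \rho_0-u\cdot e_0\le r_0/t_* .$$

*Whenever the hypothesis of Lemma 2 holds, a dash along $u$ guarantees*

$$J\le V+b_1+(1-\nu)(b_1\chi+b_2\chi^2),\qquad \chi=t_*/r_0. \tag{13}$$

*Proof of (c).* We omit the subscript $0$ in this paragraph and the next. For $\ell\in(V,d)$, maximize $u\cdot e+\mu r$ over the compact convex set

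$$|u|\le1,\qquad |u-\mu y|\le\mu\ell-\nu .$$

Slater's condition holds at $u=\mu y$ with $\nu/\ell<\mu<1/d$. So there are multipliers $\alpha,\beta\ge0$, and subgradients $n$ and $-m$ of the norm at $u$ and at $u-\mu y$, such that

$$e+\alpha m=\beta n,\qquad r=\alpha(m\cdot y-\ell).$$

Thus $\alpha>0$, and complementary slackness shows that the maximum equals $\beta-\nu\alpha$.

If $\beta=0$, then $\alpha\ge1$ and $-e\cdot y-r=\alpha\ell\ge\ell$. The pair $(-e,1)$ would give $V\ge\ell$, a contradiction. Hence $|u|=1$ and $n=u$. Also $u\ne\mu y$, because equality would imply $\ell=\nu d$. So $|m|=1$. The pair $(m,1/\alpha)$ has objective value $\ell>V$, and therefore is not admissible. This means that $\rho<\beta-\nu\alpha=u\cdot e+\mu r$. Now let $\ell\downarrow V$. Since $\nu/d\le\mu\le(1-\nu)/(d-\ell)$, a subsequence converges to the required $u$ and $t_*=1/\mu$.

By Lemma 2, there is no interception before

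$$t'=t_*\,\frac{1-b_1/r_0}{1+b_2t_*/r_0^2},\qquad\text{and}\qquad t_*-t'\le b_1\chi+b_2\chi^2 .$$

As $t\uparrow t'$, the separation is at most

$$|y_0-t'u|+\nu t'+b_1\le V+(1-\nu)(t_*-t')+b_1 .$$

This proves (13).

*Proof of (a) and (b).* If $\rho_0<1$, a dash along $e_0$ has $\sigma<0$ for small $R_P$, and so is never intercepted. By (c), we may assume that $V<\nu d_0$. Two cases remain:

- **Case A:** $\nu\le1/\sqrt2$, with any $\rho_0$.
- **Case B:** $\rho_0\ge1$, with any $\nu<1$.

Choose $\ell$ and $d_1$ with

$$V^+<\ell<\nu d_1<\min(V^++\varepsilon/2,\ \nu d_0).$$

If $V=-\infty$, also require $d_1<\varepsilon$.

*Step 1: an initial gap.* If $\rho_0\ge-\nu$, Lemma 5 gives $G(X_0)-\rho_0\ge4\delta$ for some $\delta\in(0,1]$.

If $\rho_0<-\nu$, put $8\delta=\min(1,-\nu-\rho_0)$ and dash along $e_0$. For small $R_P$, Lemma 2 gives

$$\rho\le-\nu-4\delta,\qquad r\ge r_0/2+(1+\nu+4\delta)t .$$

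Meanwhile $d\le d_0+(1+\nu)t$, so $r\ge d$ by time $d_0/(4\delta)$. If $d\le d_1$ occurs on the way, we are done. Otherwise, restart the clock at the first time that $r\ge d$. By Lemma 5, $G-\rho\ge4\delta$ then. At that time $r$ and $d$ lie between positive bounds that do not depend on the team's play, and the constants below are chosen from those bounds.

*Step 2: constants.* Let $r_1=\frac12\min(r_0,\delta d_1)$.

In Case A, set

$$d_2=2d_0,\qquad k_1=\nu-\frac{(1-\nu)\ell}{d_2},\qquad 2\theta=\sqrt{1-k_1^2}-\nu>0,$$

$$T=\frac{2d_0}{\theta},\qquad T_2=\frac{2d_2}{1-\nu},\qquad \rho_{\min}=-2-\frac{T_2}{4r_1}.$$

If already $\rho_0\le\rho_{\min}$, go to Step 6.

In Case B, choose $T$ so that

$$I(T)>1+\frac{2r_0}{d_1},\qquad\text{where}\quad I(t)=\int_0^t\frac{\delta(1-\nu)}{d_0+2t'}\,dt' .$$

Set $d_2=d_0+2T$ and $\rho_{\min}=1-\min(\delta,r_0/T)$.

In both cases, let $r_2=r_0+(1-\rho_{\min})T$. Let $\mathcal K$ be the compact set where $d_1\le d\le d_2$ and $r_1\le r\le r_2$. In Case B, intersect it with $\{G\ge1\}$.

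*Step 3: smoothing.* We claim that there is a smooth $f$ with $|f-G|\le\delta/4$ and $f_r>0$ on $\mathcal K$, such that every $X\in\mathcal K$ admits a unit vector $p$ with

$$H(\nabla f,p)-f_r(G-2\delta)>\frac{\delta(1-\nu)}{d},\qquad p\cdot e-(G-2\delta)>\delta-\frac r{d_1}, \tag{14}$$

and, in Case A,

$$p\cdot\hat y>\nu+\theta. \tag{15}$$

By (7) and Lemma 6, these strict inequalities can be met with any $\xi\in\partial G(X)$ in place of $\nabla f$. Suppose that they failed for mollifications $f_j$ at points $X_j\in\mathcal K$. Pass to a subsequence with $X_j\to X$ and $\nabla f_j(X_j)\to\xi\in\partial G(X)$. The vector $p$ chosen for $(X,\xi)$ then works at $X_j$ for large $j$, a contradiction. The same argument gives $f_r>0$. By compactness, the inequalities can be met with a uniform margin.

*Step 4: the strategy.* At equally spaced instants, the pursuer selects such a $p$ and dashes along it. It stops at the first time $t_s$ at which one of the following occurs:

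$$d=d_1,\quad \rho=\rho_{\min},\quad t=T,\quad r=r_1,\quad d=d_2,\quad G-\rho=2\delta .$$

Until then, $X\in\mathcal K$ and $\rho_{\min}\le\rho\le G-2\delta$. Thus $y$ and $r$ are uniformly Lipschitz in time. Equation (1) gives

$$\dot\rho\le\frac1{2r}-\frac{r|\omega|^2}{2},$$

so $\int_0^{t_s}|\omega|^2dt$ is uniformly bounded. Hence $e$ is uniformly Hölder continuous, however large the defender's acceleration is.

We can therefore fix a sampling period for which (14), and (15) in Case A, hold throughout every straight segment. Taking $R_P$ small then makes the total turning time $\eta$ as small as we wish.

*Step 5: only the first two stopping events occur.* During turns, the derivatives of $f-\rho$ and of $r$ are bounded below by a constant independent of $R_P$. This follows from (1) and (10). On straight segments, (10) and (14) give

$$\frac{d}{dt}(f-\rho)>\frac{\delta(1-\nu)}{d},\qquad \dot r>\delta-\frac{r}{d_1}.$$

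For small $\eta$, the first inequality gives $G-\rho\ge3\delta+I(t)$. The second makes $r$ increase on straight segments whenever $r\le2r_1$, so $r>r_1$ throughout.

In Case A, (15) gives $d\le d_0-\theta(t-\eta)+2\eta$. This excludes $d=d_2$ and $t=T$.

In Case B, $d<d_2$ because $\dot d<2$. Also $r\le2r_0$ and $\rho\ge0$, so (7) gives $G-\rho\le1+2r_0/d_1<I(T)$. This excludes $t=T$.

*Step 6: the endgame.* Suppose that $d=d_1$. By (7),

$$\rho-\hat y\cdot e\le r/d_1-2\delta .$$

For small $R_P$, Lemma 2 shows that a dash along $\hat y$ is not intercepted for a further time $d_1$. The pursuer then lies within $b_1$ of the evader's earlier position. So $J\le\nu d_1+b_1\le V^++\varepsilon$.

Suppose that $\rho=\rho_{\min}$ in Case B. Since $\rho_{\min}<1$, a dash along $e$ escapes forever.

Suppose that $\rho\le\rho_{\min}$ in Case A. The pursuer now chases. As long as $\rho\le-1$, we have $\dot r\ge0$, and hence $\dot\rho\le1/(4r_1)$. By the choice of $\rho_{\min}$, this persists for time $T_2$, which suffices to reach $d\le\ell$.

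All smallness conditions on $R_P$ are uniform over the states that can arise. ∎

We now fix the vehicles and increase the range. The engagement *at scale $L$* has its initial relative positions multiplied by $L$, with the same initial velocities and acceleration limits. After rescaling length and time, it is the original engagement with all acceleration limits multiplied by $L$.

**Theorem 3.** *Fix limits $\bar a_D>\bar a_P>0$ and $\bar a_E>0$, and an initial state with $\rho_0\ne-\nu$. If $\nu\le1/\sqrt2$, then, as $L\to\infty$, the team can guarantee*

$$J\ge LV^+-O(1),$$

*and the pursuer can guarantee*

$$J\le LV^++o(L).$$

*The team's bound holds for every $\nu<1$. If $V\ge\nu d_0$, both bounds hold for every $\nu<1$, with errors $O(1)$.*

*Proof.* The upper bounds follow from Theorem 2(a) and (c) by scaling. For the lower bound, assume $V>0$, so that $\rho_0>-\nu$. With $z=m/\kappa$, problem (3) reads

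$$\max_{z\ne0}\ \frac{z\cdot y-r}{|z|}\qquad\text{subject to}\qquad |z+e|-\nu|z|\le\rho .$$

If the maximizer is $z=-e$, the constraint is strict. Otherwise, for small $\Delta$, moving $z$ a distance $\Delta/(1-\nu)$ toward $-e$ lowers the left side of the constraint by at least $\Delta$. In either case,

$$V(X_0,\rho_0-\Delta)\ge V-O(\Delta).$$

At scale $L$, Theorem 1 applies with $\Delta=O(1/L)$. Since $V$ is homogeneous of degree one in $(y,r)$, the claim follows. ∎

**Corollary 1.** *Fix $\bar a_D>\bar a_P>0$, $\bar a_E>0$, and any $\nu<1$. As $L\to\infty$, the following hold.*

*(i) If $\rho_0>1$ and $V>0$, the team can guarantee interception with $J\ge LV-O(1)$. The largest time margin that it can guarantee is*

$$\tau^*=\frac{LV}{1-\nu}+o(L).$$

*(ii) If $\rho_0<1$, no strategy guarantees interception for large $L$.*

*(iii) If $V\le0$, the pursuer can guarantee that it either is never intercepted or comes within $o(L)$ of the evader.*

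*Proof.* The guarantees in (i) follow from Theorems 1 and 3. For the converse, the pursuer follows Theorem 2(b) until $d\le L(V+2\varepsilon)$, and then chases. Either it is never intercepted, or $d(t_f)\le L(V+3\varepsilon)$. Claims (ii) and (iii) are Theorem 2(b) after scaling. ∎

*Remark 2.* The work [1] distinguishes defenders that know the evader's maneuver from those that do not. Under the hypotheses of Theorem 3 or Corollary 1(i), this information has no value to leading order. The defender needs only its own LOS rate, and the evader needs only the initial state.

### D. Sharpness of the Speed Ratio

For a faster evader, the constant-bearing guarantee can be beaten.

**Theorem 4.** *For every $\nu\in(1/\sqrt2,1)$, there are an initial state with $V<0$ and $\rho_0>0$, and constants $\ell,\Lambda>0$, with the following property. For every $\bar a_P$, a team with $\bar a_E\ge\Lambda$ and $\bar a_D\ge\bar a_P+\Lambda$ can guarantee $J\ge\ell/2$.*

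*Consequently, for any fixed $\bar a_D>\bar a_P$ and $\bar a_E>0$, the team can guarantee $J\ge L\ell/2$ at all large scales, although $V^+=0$.*

*Proof.* Fix orthogonal unit vectors $e,w$ and a range $d$. For small $x>0$, put

$$s=\nu\sqrt{1-x^2},\qquad c=\sqrt{1-s^2},\qquad \beta=\frac1{c-\nu x},\qquad \alpha=\nu\beta,$$

$$u_\pm=ce\pm sw,\qquad m_\pm=xe\pm(s/\nu)w,\qquad \mu=\frac1{\beta d}.$$

Let $X^*$ be the configuration with $y=de$ and $r=\alpha xd$.

With $\ell=0$, these quantities satisfy $u_\pm=\mu y+\nu m_\pm$ and the first two equations in (8). Since $m_\pm\cdot y>0$, identity (9) shows that $\mu$ is the smaller root of (6). The strict convexity in the proof of Lemma 4 then shows that $u_\pm$ are minimizers. Hence

$$G^*:=G_{\ell=0}(X^*)=\beta(1-\nu^2)>0 .$$

For small $x$ we have $s>1/\sqrt2$. Choose a convex combination $f$ of $f_{u_+}$ and $f_{u_-}$ whose weights give $\zeta=w/\sqrt2$ in the notation of Lemma 6. Near $(X,\ell)=(X^*,0)$, this function is smooth and satisfies $f\ge G_\ell$.

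We claim that, for small $x$, expression (12) is negative for every unit $p$. As $x\to0$,

$$d/r\to\infty,\qquad c\to\sqrt{1-\nu^2},\qquad \nu(1-|\bar m|)\to\nu-1/\sqrt2 ,$$

and the first term of (12) vanishes because $k=\nu$. If (12) were nonnegative along a sequence $x\to0$, then $p_\perp\to\zeta$, and so $|p\cdot e|\to1/\sqrt2$. In the limit we would have

$$\frac1{\sqrt2}-\sqrt{1-\nu^2}\le\nu-\frac1{\sqrt2}.$$

This contradicts $\nu+\sqrt{1-\nu^2}<\sqrt2$. Fix $x$ for which the claim holds.

In the first phase, the evader flies along $\bar m/|\bar m|$, and the defender maintains

$$Z:=\big(v_D-\tfrac12(p+\bar u)\big)_\perp=0 .$$

This means that $\omega=(p-\bar u)_\perp/(2r)$. Choose the initial velocities to satisfy these conditions. Near $(X^*,G^*)$, the rate $\omega$ is bounded independently of $\bar a_P$. The law $a_D=-\bar a_DZ/|Z|$ therefore gives

$$\frac{d}{dt}|Z|\le-\bar a_D+\bar a_P/2+K$$

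for a constant $K$. It keeps $Z=0$ when $\Lambda>K$.

At $(X,\rho,\ell)=(X^*,G^*,0)$, these choices give equality in (10). By the claim, $f-\rho$ has a negative derivative there for every $p$. By continuity, this holds uniformly in a neighborhood.

The speed of $(X,\rho)$ is also bounded independently of $\bar a_P$. So there are $t_1,c_1>0$ such that, from all nearby starting points and for all small $\ell$, the quantity $f-\rho$ decreases by at least $c_1$ in time $t_1$. We may take $t_1$ and $c_1$ as small as we wish.

Start at $X^*$ with $\rho_0=G^*-c_1/4$. By Lemma 5, $V<0$. Choose $\ell>0$ so small that $f(X^*)\le G^*+c_1/4$ and the first phase stays in $\Omega_\ell$. At time $t_1$,

$$G_\ell\le f\le\rho-c_1/2 .$$

Lemma 5 then gives $V(X,\rho-c_1/2)\ge\ell$.

The team now switches to the strategy of Theorem 1. For large $\Lambda$, that theorem applies with $\Delta\le c_1/2$ and $\pi R_E\le\ell/2$, uniformly over the states reached at $t_1$. Thus $J\ge\ell/2$. The last assertion follows by scaling. ∎

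## IV. Numerical Illustrations

The figures below are evaluations of the proved formulas; no trajectories were simulated. As in [1], we take $v_P=375$ m/s, $v_E=100$ m/s, $\bar a_P=\bar a_D=40g$, and $\bar a_E=5g$. The turn radii are $R_P\approx358$ m and $R_E\approx204$ m.

### A. Defender Launched from the Evader

Here $y=-re$. Every admissible pair has $\kappa\ge(1-\nu)/(1+\rho)$, with equality attainable at $m=-e$. In physical units,

$$V=r\,\frac{v_E+\rho}{v_P+\rho}.$$

The escort condition $V\ge\nu d$ holds whenever $\rho\ge0$. The pursuer's dash is then along $u=-e$, with $\chi=v_P/(v_P+\rho)$.

Consider the third scenario of [1]. It has $r=15$ km, an LOS angle of $-45^\circ$, pursuer and evader headings of $165^\circ$ and $60^\circ$, and a defender speed of $370$ m/s. Replace its launch heading by the closing heading that gives zero LOS rate. Then $\rho\approx319$ m/s and $V\approx9056$ m.

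Theorem 1 applies with $\Delta=0$ and $\varphi_E=75^\circ$, and it loses about 70 m. Bound (13) applies with $\varphi=30^\circ$, and it adds about 70 m. For the stated acceleration limits, the team can therefore guarantee $J\ge8.98$ km, and the pursuer can guarantee $J\le9.13$ km.

With the original launch heading of $-15^\circ$, we have $\rho\approx320$ m/s, which is below $v_P$. For a dash along $e$, Lemma 2 gives $\sigma<0$ and $r>13.7$ km for all time. The pursuer simulated in [1] is intercepted from this state, but no LOS-normal law can intercept every pursuer from it.

### B. Defender Behind the Pursuer

For $y=de$ and $\ell=0$, equation (6) gives

$$u\cdot e=\frac{\mu d}{2}+\frac{1-\nu^2}{2\mu d}.$$

Minimizing $u\cdot e+r\mu$ yields

$$G=\sqrt{(1-\nu^2)(1+2r/d)}\qquad\text{for } r/d\le\frac{\nu}{1-\nu}.$$

For $\rho=400$ m/s, the long-range barrier lies at $r/d=47/418\approx0.112$. To leading order, with the evader 15 km ahead of the pursuer, the defender must trail the pursuer by less than 1.69 km.

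## V. Conclusions

For a defender with LOS-normal acceleration and an acceleration limit above the pursuer's, formula (3) and the condition $\rho>v_P$ determine the long-range feasible set, up to its boundary, and the best time margin. For $v_E/v_P\le1/\sqrt2$ and $\rho\ne-v_E$, the same formula gives the long-range value of the miss-distance game, and constant bearing with straight flight is asymptotically optimal. This speed ratio cannot be increased.

Above that ratio, the value of the miss-distance game outside escort geometries remains open when interception is not required. Short-range values, actuator lag, imperfect measurements, and defenders with a lower acceleration limit than the pursuer are also not covered.

## References

[1] S. Bajpai, A. Sinha, and S. R. Kumar, "Cooperative guidance for aerial defense in multiagent systems," arXiv:2510.02087, 2025.

[2] R. L. Boyell, "Defending a moving target against missile or torpedo attack," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-12, no. 4, 1976.

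[3] T. Shima, "Optimal cooperative pursuit and evasion strategies against a homing missile," *J. Guid. Control Dyn.*, vol. 34, no. 2, 2011.

[4] S. Rubinsky and S. Gutman, "Three-player pursuit and evasion conflict," *J. Guid. Control Dyn.*, vol. 37, no. 1, 2014.

[5] A. Ratnoo and T. Shima, "Line-of-sight interceptor guidance for defending an aircraft," *J. Guid. Control Dyn.*, vol. 34, no. 2, 2011.

[6] A. Sinha, S. R. Kumar, and D. Mukherjee, "Three-agent time-constrained cooperative pursuit-evasion," *J. Intell. Robot. Syst.*, vol. 104, 2022.

[7] M. Guelman, "The closed-form solution of true proportional navigation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-12, no. 4, 1976.

[8] K. Li et al., "Capturability of 3D RTPN guidance law against true-arbitrarily maneuvering target with maneuverability limitation," *Chin. J. Aeronaut.*, vol. 35, 2022.

[9] R. Isaacs, *Differential Games*. Wiley, 1965.

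[10] E. Garcia, D. W. Casbeer, and M. Pachter, "Active target defense differential game with a fast defender," arXiv:1502.02747, 2015.

[11] E. Garcia, D. W. Casbeer, and M. Pachter, "The complete differential game of active target defense," arXiv:2002.04054, 2020.

[12] T. Zhao, Z. Ji, and L. Zhao, "Three-dimensional active defense of a surface target," arXiv:2611.39327, 2026.

[13] N. A. Shneydor, *Missile Guidance and Pursuit: Kinematics, Dynamics and Control*. Horwood, 1998.

[14] M. Bardi and L. C. Evans, "On Hopf's formulas for solutions of Hamilton–Jacobi equations," *Nonlinear Anal.*, vol. 8, no. 11, 1984.

[15] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[16] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[17] F. H. Clarke, "Generalized gradients and applications," *Trans. Amer. Math. Soc.*, vol. 205, 1975.
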